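\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\uE}{\underline{\mathcal E}}
\newcommand{\uJ}{\underline{\mathcal J}}
\newcommand{\uG}{\underline{\Gamma}\,}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\uF}{\underline{F}\,}
\newcommand{\uS}{\underline{S}}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\title{Using subspace substitution to obtain multiphase resolvent expansions whose rate of convergence does not depend on the contrast}
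\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We expand the resolvent $R(z)=[zI-P^\dagger AP]^{-1}$, where $P$ is an isometry, $A$ is Hermitian with $n$ eigenvalues and $z$ is real and above them. This describes a composite with $n$ phases. We assume that the nonzero spectrum of $P^\dagger FP$ is at least $\delta$ whenever $F$ projects onto the $k$ lowest eigenspaces of $A$, for any $k$. A subspace substitution then gives a series with rate $(16-\delta)/(16+\delta)$ per round, a round being $2n$ simultaneous applications of $\Gamma=PP^\dagger$. This rate does not depend on $z$, on $n$, or on the eigenvalues of $A$. Under the same assumption the rate of the conjugate gradient method can tend to $1$ as the contrast $\chi$ grows. For heterogeneous, lossy or nonlinear phases of local condition number $\kappa$, relative accuracy $\varepsilon$ in the energy norm takes $O(\tau\sqrt\kappa\log(1/\varepsilon))$ rounds. Here $\tau=\min(\chi^{1/2},\delta^{-1/2})$ for two phases and $\tau=\min(\chi^{1/2},\delta^{-1})$ for three or more. For $\delta\le1/4$, $\chi\ge16$ and small $\varepsilon$, this number of rounds is optimal in the worst case, up to an absolute constant, among deterministic algorithms that have access to $P$ only through $\Gamma$.
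\end{abstract}

\noindent{\bf Keywords:} Resolvent, Subspace Substitution, High Contrast, Multiphase Composites, Iterative Methods.

\medskip
\noindent{\bf MSC codes:} 65F10, 65B10, 65Y20, 47A10, 35B27

\section{Introduction}

The resolvents to be expanded in this paper are
\begin{equation}\label{res}
R(z)=[zI-P^\dagger AP]^{-1},
\end{equation}
in which
\begin{itemize}
\item $P$ is the inclusion of a closed subspace $\cE$ in a complex Hilbert space $\cH$, so that $\Gamma=PP^\dagger$ projects orthogonally onto $\cE$, and we put $\cJ=\cE^\perp$;
\item $A=\sum_{k=1}^na_kQ_k$ with $n\ge2$ and $a_1\le\dots\le a_n$, where the \emph{phases} $Q_k$ are orthogonal projections that sum to $I$ (some may be zero);
\item for some $\delta\in(0,1)$ the projections $F_k=Q_1+\dots+Q_k$ satisfy
\begin{equation}\label{gap}
\spec(P^\dagger F_kP)\subset\{0\}\cup[\delta,1],\qquad 1\le k<n;
\end{equation}
\item the $Q_k$ are cheap to apply, and the cost of a method lies in applying $\Gamma$.
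\end{itemize}
A \emph{round} is the simultaneous application of $\Gamma$ to finitely many fields. Our methods use at most $2n$ applications per round, and the arithmetic is taken to be exact. The \emph{rate} of a method is the upper limit of the $m$th root of its error after $m$ rounds.

Milton \cite{M24}, building on \cite{M16}, considered the case where $A=Q$ is a single projection and $\spec(P^\dagger QP)\subset[z^-,z^+]$. By a substitution of subspaces he obtained a series that converges off this interval at the rate $|v|$, where
\begin{equation}\label{v}
v=\frac{\sqrt{\us}-1}{\sqrt{\us}+1},\qquad \us=\frac{z-z^-}{z-z^+}.
\end{equation}
For real $z$ this equals the conjugate gradient rate. It stays away from $1$ at infinite contrast between the two phases, provided the relevant end of the interval lies strictly inside $(0,1)$. He left open the bounding of the truncation error and the construction of methods that need no spectral data. We will show that uniformity in the contrast survives for any number of phases, where the conjugate gradient method loses it, and we will find out what it costs.

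Let $z>a_n$ and write
\begin{equation}\label{L0}
L_0=zI-A=\sum_{k=1}^n c_kQ_k,\qquad c_1\ge\dots\ge c_n>0,\qquad \chi=c_1/c_n .
\end{equation}
The \emph{moduli} $c_k=z-a_k$ can be any such numbers, and $\chi$ is the \emph{contrast}. It is convenient to expand
\begin{equation}\label{X}
X=L_0^{1/2}PR(z)P^\dagger L_0^{1/2},\qquad\text{from which}\quad R(z)=P^\dagger L_0^{-1/2}XL_0^{-1/2}P .
\end{equation}
The operator $X$ is the orthogonal projection onto $\cE_c=L_0^{1/2}\cE$. The field $E=R(z)P^\dagger s$ satisfies $L_0^{1/2}E=XL_0^{-1/2}s$, so an error in $X$ is an error in the energy norm. Our approximations to $E$ need not lie exactly in $\cE$. Projecting them onto $\cE$, or passing to the norm of $\cH$, changes prefactors by powers of $\chi$ but does not change the rate. The results are these.
\begin{itemize}
\item For two phases, the rate $|v|$ persists at all complex $z\notin\{0,1\}\cup[z^-,z^+]$ when $P^\dagger QP$ is also allowed the eigenvalues $0$ and $1$. For $z>1$ the error after $m+1$ rounds is at most $2v^m$ (Theorem~\ref{two}).
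\item For any $n$, under \eqref{gap} and for $z>a_n$, there is a series for $X$ with rate $\mu=(16-\delta)/(16+\delta)$, and the error after $m$ rounds can be made at most $12\mu^m$ (Theorem~\ref{main}). The same rate is reached without knowing $\delta$. For $n=3$ and $\delta=1/2$ there is an example where every Krylov method for $zI-P^\dagger AP$ has rate at least $e^{-10/\log\chi}$ once $\chi\ge14$ (Proposition~\ref{krylov}).
\item Put
\begin{equation}\label{tau}
\tau=\min(\chi^{1/2},\delta^{-1/2})\quad\text{if } n=2,\qquad
\tau=\min(\chi^{1/2},\delta^{-1})\quad\text{if } n\ge3 .
\end{equation}
Let $L_0$ be replaced by a possibly nonlinear law that has condition number $\kappa$ relative to $L_0$, in the sense of \eqref{law}. Then $O(\tau\sqrt\kappa\log(1/\varepsilon))$ rounds give relative accuracy $\varepsilon$ (Theorem~\ref{nonlin}). This covers complex $z$, and operators $A$ with continuous spectrum whose spectral projections have a uniform gap (Corollary~\ref{gen}).
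\item For $\delta\le1/4$, $\chi\ge16$ and $\varepsilon$ below an absolute constant, every deterministic algorithm that sees $\cE$ only through $\Gamma$ needs this many rounds in the worst case, up to an absolute constant (Theorem~\ref{lower}).
\end{itemize}
Thus at high contrast a third phase raises the number of rounds from order $\delta^{-1/2}$ to order $\delta^{-1}$, and further phases do not raise it again.

\section{Conducting composites as a class of examples}

If $F$ is an orthogonal projection, the inclusion $\spec(P^\dagger FP)\subset\{0\}\cup[\delta,1]$ says that $|FE|^2\ge\delta|E|^2$ for all $E\in\cE$ orthogonal to $\cE\cap\ker F$. Equivalently,
\begin{equation}\label{ext}
\text{for each }E\in\cE\text{ there is }E'\in\cE\text{ with }FE'=FE\text{ and }|E'|^2\le|FE|^2/\delta .
\end{equation}
So \eqref{gap} is an extension property. In finite dimensions it always holds for some $\delta>0$.

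For periodic conductivity, $\cH$ consists of the square integrable vector fields on a torus and $\cE$ of the gradients. The operator $\Gamma$ is a Fourier multiplier, and $Q_k$ multiplies by the indicator function of the region with conductivity $c_k$. Suppose that the union of the $k$ best conducting regions is a Lipschitz open set. On each of its finitely many components subtract from the potential its mean, apply the Poincar\'e inequality, and extend the result in $H^1$. This gives \eqref{ext} for $F_k$. Hence \eqref{gap} holds whenever these unions are Lipschitz, with a $\delta$ that depends only on the geometry and on the ordering of the conductivities.

The gradient of a potential supported inside one phase is an eigenvector of $P^\dagger F_kP$ with eigenvalue $0$ or $1$. These eigenvalues are therefore present whenever the phases have interior points. With two homogeneous linear phases their eigenspaces split off from the problem. With more phases, or with nonlinear ones, they generally do not, and this is why our hypotheses admit them.

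\section{What the known expansions achieve}\label{known}

We first recall the Chebyshev approximations \cite{Saad}. Given an interval $[\alpha,\beta]$ and a point $z$ outside it, define $v$ by \eqref{v} with $z^-=\alpha$, $z^+=\beta$ and the principal square root. Put $\widehat\lambda=(2\lambda-\alpha-\beta)/(\beta-\alpha)$. Then $|v|<1$ and $\widehat z=(v+1/v)/2$. With $T_k$ the Chebyshev polynomials, we have for $\lambda\in[\alpha,\beta]$
\begin{equation}\label{cheb}
\frac1{z-\lambda}=\frac{4v}{(\beta-\alpha)(1-v^2)}\Big[1+2\sum_{k\ge1}v^kT_k(\widehat\lambda)\Big],
\end{equation}
\begin{equation}\label{rm}
|r_m(\lambda)|\le\frac{2|v|^m}{|1+v^{2m}|},\qquad\text{where}\quad r_m(\lambda)=\frac{T_m(\widehat\lambda)}{T_m(\widehat z)} .
\end{equation}
The polynomial $(1-r_m(\lambda))/(z-\lambda)$ has degree $m-1$ and is evaluated by a three-term recurrence. To invert a positive operator one takes $z=0<\alpha$, and then $-v=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$.

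When nothing is known about the geometry, the standard iteration bound for the scheme of Moulinec and Suquet \cite{MS} is proportional to $\chi$. For the Eyre--Milton scheme \cite{EM} and for conjugate gradients \cite{Zeman} it is proportional to $\sqrt\chi$. The Eyre--Milton scheme is a Peaceman--Rachford splitting, and it extends to nonlinear phases \cite{Gis,SWB}.

Convergence that is uniform in a coefficient jump, obtained from an extension theorem and a special starting field, goes back to Bakhvalov, Knyazev and Kobelkov \cite{BK,BKK}. Both ingredients reappear in Section~\ref{sectwo}. Gorb, Kramarenko and Kuznetsov \cite{GKK} use a saddle point formulation to treat separated, highly conducting inclusions uniformly in their conductivities. For Fourier methods, linear convergence has been proved for nonlinear materials with regular pores \cite{S20,DS}, and for linear materials with both pores and rigid inclusions \cite{Sab}. In weighted least squares, Bobrovnikova and Vavasis \cite{BV} handle many widely separated weights by applying a Krylov method to an enlarged system, with the aim of making the attainable accuracy independent of the weights. We have not found an earlier bound on the rate, for methods based on $\Gamma$, that is uniform over all hierarchies of moduli and all $n$. Nor have we found the sharp dependence on $\delta$ and $\kappa$.

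Polynomials in the original operator cannot give such a bound.

\begin{proposition}\label{krylov}
For each $\chi\ge14$ there is a three-phase problem with contrast $\chi$ that satisfies \eqref{gap} with $\delta=1/2$, and a unit vector $h\in\cE$, such that
\[
|r(P^\dagger L_0P)h|\ge\frac{e^{-10m/\log\chi}}{\sqrt2\,(m+1)}
\]
for every polynomial $r$ of degree at most $m$ with $r(0)=1$.
\end{proposition}

\begin{proof}
Let $\cH=L^2(\frac12,1)^4$, with variable $t$, and let $\cE$ be the range of the isometry
\[
(x_1,x_2)\mapsto(\sqrt t\,x_1;\ \sqrt t\,x_2;\ \sqrt{1-t}\,x_1,\sqrt{1-t}\,x_2).
\]
The semicolons separate the phases, whose moduli are $\chi,2,1$. Then $P^\dagger F_1P=t\oplus0$ and $P^\dagger F_2P=t\oplus t$, so \eqref{gap} holds. Also $P^\dagger L_0P=(1+(\chi-1)t)\oplus(1+t)$ has spectrum $[\frac{\chi+1}2,\chi]\cup[\frac32,2]$. Let $M$ be the maximum of $|r|$ on this set.

Bernstein's inequality for the first interval gives $|r(\lambda)|\le(2|\widehat\lambda|+1)^mM\le33^mM$ for $|\lambda|\le\chi$. The function $r(\frac74-\frac18(\zeta+1/\zeta))$ is therefore bounded by $M$ on $|\zeta|=1$ and by $33^mM$ on $|\zeta|=\chi$. It equals $1$ at $\zeta=7+\sqrt{48}<14$. The three circles theorem gives $1\le M\,33^{m\log14/\log\chi}$, so $M\ge e^{-10m/\log\chi}$. Finally take $h=(1,1)$, and use the inequality $\max|q|^2\le2(m+1)^2\int_{1/2}^1|q|^2$ for polynomials $q$ of degree at most $m$ on $[\frac12,1]$.
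\end{proof}

The residuals of the conjugate gradient method and of GMRES have the form $r(P^\dagger L_0P)h$, so in this example their rates tend to $1$ as $\chi\to\infty$. Theorem~\ref{main} will give the rate $31/33$ for every $\chi$.

\section{Motivating the substitution}

When the moduli are widely separated, a field whose energy resides at the scale $c_{k+1}$ sees the first $k$ phases as rigid. It therefore lies close to $\cE_k=\cE\cap\ker F_k$. This suggests keeping one copy of the geometry for each $k$, making the first $k$ phases exactly rigid in that copy, and writing a field as a sum of contributions from the copies. Splittings of this kind are familiar from multilevel methods \cite{Xu}.

We will weight the copies so that the map joining them is the adjoint of an isometry. The enlarged space then has three phases: a rigid one, a copy of $\cH$ with unit modulus, and a void. The moduli will determine how the middle phase sits in the enlarged space, but they will disappear from all the estimates. Unlike the substitution in \cite{M24}, this one uses only orthogonal subspaces.

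\section{Obtaining the expansions}

\subsection{Two phases: an expansion that tolerates the eigenvalues 0 and 1}\label{sectwo}

Let $A=Q$, $Q'=I-Q$ and $B=P^\dagger QP$. In place of \eqref{gap} assume that
\begin{equation}\label{twohyp}
\spec B\subset\{0,1\}\cup[z^-,z^+],\qquad0\le z^-<z^+\le1,
\end{equation}
and let $z$ be any complex number outside the set on the right. Put $W=\sqrt{z-1}\,Q+\sqrt z\,Q'$ and $X=WPR(z)P^\dagger W$. This determines $R(z)$, and it agrees with \eqref{X} when $z>1$. From the theory of two projections \cite{Halmos} we borrow the operator
\[
\Lambda=Q\Gamma Q+Q'(I-\Gamma)Q'=(\Gamma-Q')^2=I-(\Gamma-Q)^2 .
\]
It commutes with $Q$ and $\Gamma$, and $\Lambda P=PB$. Consequently $(z-\Lambda)X=W\Gamma W$. The operators $Q\Gamma Q$ and $Q'\Gamma Q'$ have the same nonzero spectra as $B$ and $I-B$ respectively, so $\Lambda$ also satisfies \eqref{twohyp}.

On $\ker\Lambda$ we have $\Gamma=Q'$, and so $W\Gamma W=z\Gamma$. On $\ker(I-\Lambda)$ we have $\Gamma=Q$, and so $W\Gamma W=(z-1)\Gamma$. Hence $X=\Gamma$ on both kernels. Since $X-\Gamma$ commutes with $\Lambda$, its range lies in the orthogonal complement $\cK$ of these kernels, where $\Lambda$ has spectrum in $[z^-,z^+]$. Thus
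\begin{equation}\label{twoid}
X=\Gamma+(z-\Lambda)^{-1}H,\qquad H=W\Gamma W-(z-\Lambda)\Gamma,\qquad\ran H\subset\cK .
\end{equation}
Applying $H$ takes two rounds and applying $\Lambda$ takes one. Define $X_m$ by replacing $(z-\lambda)^{-1}$ with $(1-r_m(\lambda))/(z-\lambda)$ in \eqref{twoid}. Then $X-X_m=r_m(\Lambda)(X-\Gamma)$. For $z>1$ both $X$ and $\Gamma$ are orthogonal projections, so $\|X-\Gamma\|\le1$. By \eqref{cheb} and \eqref{rm} we have proved the following.

\begin{theorem}\label{two}
Under \eqref{twohyp}, for every complex $z\notin\{0,1\}\cup[z^-,z^+]$,
\[
X=\Gamma+\frac{4v}{(z^+-z^-)(1-v^2)}\Big[I+2\sum_{k\ge1}v^kT_k(\widehat\Lambda)\Big]H,
\]
and the series converges in norm with rate at most $|v|$. The operator $X_m$ is applied in $m+1$ rounds of at most two applications of $\Gamma$, and
\[
\|X-X_m\|\le\frac{2|v|^m}{|1+v^{2m}|}\,\|X-\Gamma\| .
\]
For $z>1$ the right side is at most $2v^m$.
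\end{theorem}

The rate alone can be had with one application per round, by using \eqref{cheb} for the last factor in
\[
R(z)=\frac{I-B}{z}+\frac{B}{z-1}-\frac{B(I-B)}{z(z-1)}(z-B)^{-1}.
\]
What \eqref{twoid} adds is a prefactor that stays bounded as $z\downarrow1$. This will be needed in Section~\ref{secnon}.

\subsection{The new series for any number of phases}\label{secmain}

We return to \eqref{gap} and \eqref{L0}, and write $\theta=\sqrt\delta$ and $t=1/\theta$. Put $F_0=0$. For $0\le k\le n$ let $\Gamma_k$ be the orthogonal projection onto $\cE_k=\cE\cap\ker F_k$, so that $\Gamma_0=\Gamma$ and $\Gamma_n=0$. The $\Gamma_k$ are used only in the proof. Define
\[
w_0=\frac1{c_1},\qquad w_k=\frac1{c_{k+1}}-\frac1{c_k}\quad(1\le k<n),\qquad\text{so that}\quad\sum_{k<i}w_k=\frac1{c_i}.
\]
The substitution is made by the map $V:\cH\to\cH^n$ with components
\begin{equation}\label{V}
(Ve)_k=\sqrt{w_k}\,(I-F_k)L_0^{1/2}e,\qquad 0\le k<n .
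\end{equation}
It is an isometry, because $V^\dagger V=\sum_ic_iQ_i\sum_{k<i}w_k=I$. In $\cH^n$ take $\uE=\cE^n$, $\uJ=\cJ^n$ and $\uG=\Gamma\oplus\dots\oplus\Gamma$, and introduce the three phases
\[
\uQ_1=F_0\oplus\dots\oplus F_{n-1},\qquad\uQ_2=VV^\dagger,\qquad\uQ_3=I-\uQ_1-\uQ_2 .
\]
Since $\uQ_1V=0$, these are mutually orthogonal projections. Let
\[
\uE_0=\uE\cap\ker\uQ_1=\cE_0\oplus\dots\oplus\cE_{n-1}.
\]
We need three inequalities.

First, applying \eqref{gap} in each copy gives
\begin{equation}\label{g1}
|E|\le t\,|\uQ_1E|\qquad\text{for }E\in\uE\ominus\uE_0 .
\end{equation}
In particular $\uQ_1\uG$ has closed range, and its adjoint $\uG\uQ_1$ has range $\uE\ominus\uE_0$.

Second, there is a dual form of \eqref{g1}:
\begin{equation}\label{g2}
|J|\le t\,|(I-\uQ_1)J|\qquad\text{for }J\in\uJ\ominus(\uJ\cap\ran\uQ_1).
\end{equation}
Indeed, $\uQ_1J$ is orthogonal to $\uJ\cap\ran\uQ_1$, which is the orthogonal complement of $\uQ_1\uE$ in $\ran\uQ_1$. So $\uQ_1J=\uQ_1E$ for some $E\in\uE$ with $|E|\le t|\uQ_1J|$. As $(E,J)=0$,
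\[
|\uQ_1J|^2=-\big((I-\uQ_1)E,(I-\uQ_1)J\big)\le\sqrt{t^2-1}\;|\uQ_1J|\,|(I-\uQ_1)J|,
\]
and \eqref{g2} follows.

Third, we claim that
\begin{equation}\label{g3}
V^\dagger\uE_0=\cE_c,\qquad\text{and}\qquad|E|\le t\,|\uQ_2E|\quad\text{for }E\in\uE_0\ominus(\uE\cap\ran\uQ_3).
\end{equation}
To see this, let $D=\sum_{k=1}^nc_k(\Gamma_{k-1}-\Gamma_k)$. The differences $\Gamma_{k-1}-\Gamma_k$ are mutually orthogonal projections with sum $\Gamma$, so the inverse of $D$ on $\cE$ is $\sum_{k<n}w_k\Gamma_k$. By \eqref{gap}, $\Gamma F_k\Gamma\ge\delta(\Gamma-\Gamma_k)$ for $1\le k\le n$. With $c_{n+1}=0$, summation by parts gives
\[
\Gamma L_0\Gamma=\sum_{k=1}^n(c_k-c_{k+1})\Gamma F_k\Gamma\ge\delta\sum_{k=1}^n(c_k-c_{k+1})(\Gamma-\Gamma_k)=\delta D .
\]
For $y\in\uE_0$ we have $V^\dagger y=L_0^{1/2}\sum_k\sqrt{w_k}\,y_k\in\cE_c$. Conversely, given $x\in\cE$, the components $y_k=\sqrt{w_k}\,\Gamma_kDx$ define an element $y\in\uE_0$ with
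\[
V^\dagger y=L_0^{1/2}x,\qquad|y|^2=(Dx,x)\le t^2|L_0^{1/2}x|^2=t^2|\uQ_2y|^2 .
\]
The kernel of $V^\dagger$ in $\uE_0$ is $\uE\cap\ran\uQ_3$, and a preimage orthogonal to this kernel has the least norm. This proves \eqref{g3}.

Now we make phase $1$ rigid and phase $3$ void. Put
\begin{equation}\label{Z}
\uF=\uQ_1+\theta\uQ_2,\qquad\uF'=\uQ_3+\theta\uQ_2,\qquad Z=\uF\uG+\uF'(I-\uG).
\end{equation}
If $y=E+J$ with $E\in\uE$ and $J\in\uJ$, then
\begin{equation}\label{Zy}
Zy=\uQ_1E+\theta\uQ_2y+\uQ_3J .
\end{equation}
The three terms are orthogonal, so $\|Z\|^2\le2$.

For every $\eta\in\cH$ the equation $Zy=\theta V\eta$ has a solution with $V^\dagger\uG y=X\eta$. To construct it, write $\eta=e+j$ with $e=X\eta$. By \eqref{g3} there is $E\in\uE_0$ with $V^\dagger E=e$, and $Vj$ is orthogonal to $\uE_0$. Thus $\uG Vj\in\uE\ominus\uE_0$, so $\uG Vj=\uG\uQ_1p$ for some $p$. The field $J=Vj-\uQ_1p$ lies in $\uJ$ and has $\uQ_3J=0$ and $V^\dagger J=j$. Then $y=E+J$ is the required solution.

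It remains to bound $Z$ from below. Both $Z$ and $V^\dagger\uG$ vanish on
\[
\cN=(\uE\cap\ran\uQ_3)\oplus(\uJ\cap\ran\uQ_1).
\]
Let $y=E+J$ be orthogonal to $\cN$, and set
\[
\zeta=|Zy|,\qquad q^2=|\uQ_2E|^2+|\uQ_2J|^2 .
\]
By \eqref{Zy}, $|\uQ_1E|\le\zeta$, $|\uQ_3J|\le\zeta$ and $|\uQ_2y|\le t\zeta$. Split $E=E'+E''$ with $E''\in\uE_0$ and $E'\perp\uE_0$. Both $E$ and $E'$ are orthogonal to $\uE\cap\ran\uQ_3$, and so $E''$ is too. Therefore \eqref{g1} and \eqref{g3} give $|E'|\le t\zeta$ and $|E''|\le t(q+t\zeta)$. Together with \eqref{g2} this yields
\[
|E|\le tq+2t^2\zeta,\qquad|J|\le tq+t\zeta .
\]
The orthogonality of $E$ and $J$ means that $(\uQ_2E,\uQ_2J)=-(\uQ_1E,J)-(E,\uQ_3J)$. Hence
\[
q^2=|\uQ_2y|^2-2\re(\uQ_2E,\uQ_2J)\le t^2\zeta^2+2\zeta(|E|+|J|)\le7t^2\zeta^2+4t\zeta q .
\]
It follows that $q\le(2+\sqrt{11})t\zeta\le6t\zeta$, and then that $|E|\le8t^2\zeta$ and $|J|\le7t^2\zeta$. We have shown that
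\begin{equation}\label{key}
|y|^2\le\frac{128}{\delta^2}|Zy|^2,\qquad\theta\,|V^\dagger\uG y|\le6|Zy|\qquad\text{for }y\perp\cN .
\end{equation}

So $\ker Z=\cN$, and $\ran Z$ is closed and contains $\ran V$. On $\ran Z$ the operator
\begin{equation}\label{S}
\uS=ZZ^\dagger=\uF\uG\uF+\uF'(I-\uG)\uF'
\end{equation}
has its spectrum in $[\alpha,\beta]=[\delta^2/128,\,2]$. Applying $\uS$ takes one round of $2n$ applications of $\Gamma$. For $g\in\ran Z$, the solution of $Zy=g$ orthogonal to $\cN$ is $y=Z^\dagger\uS^{-1}g$. Also $\uG Z^\dagger=\uG\uF$. We arrive at the identity
\begin{equation}\label{id}
X=\theta\,V^\dagger\uG\uF\,\uS^{-1}V .
\end{equation}
For any continuous $\varphi$, the second inequality in \eqref{key} gives
\begin{equation}\label{phi}
\|\theta\,V^\dagger\uG\uF\,\uS^{-1}\varphi(\uS)V\|\le6\max_{[\alpha,\beta]}|\varphi| .
\end{equation}
Finally we use \eqref{cheb} and \eqref{rm} for this interval with $z=0$, noting that $\sqrt{\alpha\beta}=\delta/8$ and $\sqrt{\alpha/\beta}=\delta/16$. Each term, and the remainder, is bounded by \eqref{phi}. This proves our main result.

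\begin{theorem}\label{main}
Assume \eqref{gap}, let $z>a_n$, and put $\mu=(16-\delta)/(16+\delta)$. Then
\[
X=\sum_{k\ge0}\mu^kC_k,\qquad
C_k=\frac{8\epsilon_k}{\sqrt\delta}\,V^\dagger\uG\uF\,T_k\Big(\frac{\alpha+\beta-2\uS}{\beta-\alpha}\Big)V,\qquad\|C_k\|\le\frac{192}\delta,
\]
where $\epsilon_0=1$ and $\epsilon_k=2$ for $k\ge1$. If $X_m$ is obtained from \eqref{id} by replacing $1/\lambda$ with $(1-r_m(\lambda))/\lambda$, then
\[
\|X-X_m\|\le12\mu^m\le12e^{-m\delta/8}.
\]
Applying $X_m$, or the first $m$ terms of the series, takes $m$ rounds of at most $2n$ applications of $\Gamma$, and storage for $O(n)$ fields.
\end{theorem}

\subsection{What if $\delta$ is not known?}

Let $Z_1$ be defined by \eqref{Z} with $\theta$ replaced by $1$. By \eqref{Zy}, $|Zy|\le|Z_1y|\le\sqrt2|y|$, and $Z_1$ also has kernel $\cN$. So the nonzero spectrum of $Z_1Z_1^\dagger$ lies in the same interval $[\alpha,\beta]$. As before, $X\eta=V^\dagger\uG y$, where $y\perp\cN$ solves $Z_1y=V\eta$.

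Apply the conjugate gradient method to $Z_1Z_1^\dagger x=V\eta$, starting from zero, and put $y_m=Z_1^\dagger x_m$. The error in its energy norm is $|y-y_m|$, which is at most $2\mu^m|y|$ \cite{Saad}. With \eqref{key} this gives
\[
|X\eta-V^\dagger\uG y_m|\le23\,\delta^{-1}\mu^m|\eta| .
\]
Thus the rate $\mu$ is attained by a method that needs the moduli but no spectral data.

\subsection{What if the phases are heterogeneous, lossy or nonlinear?}\label{secnon}

Given a map $N:\cH\to\cH$, which includes any source term, we now seek $E\in\cE$ with $J=N(E)\in\cJ$. The scaled fields $e=L_0^{1/2}E$ and $j=L_0^{-1/2}J$ are related by $j=\widetilde N(e)$, where $\widetilde N(e)=L_0^{-1/2}N(L_0^{-1/2}e)$. We assume that for some $\kappa\ge1$ the differences between any two pairs $(e,\widetilde N(e))$ satisfy
\begin{equation}\label{law}
|\Delta e|^2+|\Delta j|^2\le(\kappa^{1/2}+\kappa^{-1/2})\re(\Delta j,\Delta e).
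\end{equation}
For instance, $N$ may be the gradient of a potential whose Hessian lies between $\kappa^{-1/2}L_0$ and $\kappa^{1/2}L_0$. So $\kappa$ measures the variation within the phases, and $\chi$ the variation between them. An approximation $(e',j')$ has \emph{relative accuracy} $\varepsilon$ if
\begin{equation}\label{acc}
|e'-e|^2+|j'-j|^2\le\varepsilon^2(|e|^2+|j|^2).
\end{equation}

By \eqref{law}, $\widetilde N$ is Lipschitz and monotone, so $I+\widetilde N$ is a bijection \cite{Minty}. The map $K=2(I+\widetilde N)^{-1}-I$ sends $e+j$ to $e-j$. By \eqref{law} again, it has Lipschitz constant at most $u=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We regard $K$ as cheap, since for a local law it is evaluated point by point. The conditions $e\in\cE_c$ and $j\perp\cE_c$ say that $\xi_*=e+j$ is the unique fixed point of a contraction:
\begin{equation}\label{fix}
\xi_*=(2X-I)\eta_*,\qquad\eta_*=K(\xi_*).
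\end{equation}
Since $2X-I$ is unitary, $|\eta_*|^2=|\xi_*|^2=|e|^2+|j|^2$.

Iterating \eqref{fix} with an accurate expansion of $X$ at every step would cost a second logarithmic factor. We avoid this by running the two iterations together and analysing them in the frequency domain, as in \cite{BLR}. A similar idea removes logarithms when quantum algorithms are composed \cite{BJY}.

What we need from the linear theory is a representation $X=X_0+CS^{-1}G$ with three properties. Each of $X_0$, $C$, $S$ and $G$ takes at most two rounds. The operator $S$ is Hermitian, and on a closed invariant subspace containing $\ran G$ its spectrum lies in an interval $[\alpha,\beta]$ with $\alpha>0$ and $\beta/\alpha=256\tau^2$. Lastly, for continuous $\varphi$,
\begin{equation}\label{abs}
\|CS^{-1}\varphi(S)G\|\le6\max_{[\alpha,\beta]}|\varphi| .
\end{equation}
Such a representation exists in each case of \eqref{tau}, after enlarging the interval if necessary.
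\begin{itemize}
\item If $\tau=\chi^{1/2}$, take $X_0=0$, $S=P^\dagger L_0P$ and $C=G^\dagger=L_0^{1/2}P$. Then $CS^{-1/2}$ is an isometry.
\item If $n=2$ and $\tau=\delta^{-1/2}<\chi^{1/2}$, rescale so that $c_1-c_2=1$. Use \eqref{twoid} with $Q=Q_2$, $z=c_1$ and $[z^-,z^+]=[0,1-\delta]$. Here $\us\le1/\delta$, and \eqref{abs} holds because $\|X-\Gamma\|\le1$.
\item If $\tau=\delta^{-1}$, use \eqref{id} and \eqref{phi}.
\end{itemize}

Let $r=r_d$ be the polynomial in \eqref{rm} for $z=0$, with $d=O(\tau)$ chosen so that $|r|\le1/104$ on $[\alpha,\beta]$. Put $p(\lambda)=(1-r(\lambda))/\lambda$. Starting from $\xi_0=0$, with all fields of negative index equal to zero, compute for $i\ge0$
\begin{equation}\label{iter}
\begin{aligned}
\eta_i&=K(\xi_i),&\qquad y_i&=r(S)(2y_{i-1}-y_{i-2})+p(S)G\eta_i,\\
b_i&=2(X_0\eta_i+Cy_i)-\eta_i,&\qquad\xi_{i+1}&=(b_i+b_{i-1})/2 .
\end{aligned}
\end{equation}
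The field $y_i$ results from $d$ Chebyshev steps for $Sy=G\eta_i$, started from a linear extrapolation. So each step of \eqref{iter} takes $O(\tau)$ rounds.

The last three equations in \eqref{iter} are linear. Multiplying them by powers of $\omega$ and summing shows that $\xi_i=\sum_{l\ge0}\Phi_l\eta_{i-l}$, where
\[
\Phi(\omega)=\sum_{l\ge0}\Phi_l\omega^l=\frac{\omega(1+\omega)}2\Big[2X-I-2(1-\omega)^2CS^{-1}\varphi_\omega(S)G\Big],\qquad
\varphi_\omega=\frac r{1-(2\omega-\omega^2)r}.
\]
For $|\omega|\le2$ we have $|2\omega-\omega^2|\le8$. So $\Phi$ is analytic near this closed disk, and $|\varphi_\omega|\le1/96$ there. By \eqref{abs} the square bracket has norm at most $1+|1-\omega|^2/8$. On $|\omega|=1$, with $x=|1-\omega|^2/4$, this gives $\|\Phi\|\le\sqrt{1-x}\,(1+x/2)\le1$. On $|\omega|=2$ it gives $\|\Phi\|\le51/8<8$. The three circles theorem then implies
\begin{equation}\label{three}
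\|\Phi(\omega)\|\le|\omega|^3\qquad\text{for }1\le|\omega|\le2 .
\end{equation}

Choose $\varrho>1$ with $\varrho^6=2/(1+u^2)$. Then
\[
\varrho^6-1=1-u^2\varrho^6,\qquad2\ge\varrho^6=1+\frac{2\sqrt\kappa}{\kappa+1}\ge2^{1/\sqrt\kappa}.
\]
Since $\Phi(1)=2X-I$, we have $\xi_i-\xi_*=\sum_{l\ge0}\Phi_l(\eta_{i-l}-\eta_*)$ for all $i\in\mathbb Z$. For $i\le m$ this involves only indices up to $m$. So Parseval's identity on the circle $|\omega|=\varrho$, together with \eqref{three}, gives
\[
\sum_{i\le m}\varrho^{2i}|\xi_i-\xi_*|^2\le\varrho^6\sum_{i\le m}\varrho^{2i}|\eta_i-\eta_*|^2 .
\]
In each sum the terms with $i<0$ add up to $|\xi_*|^2/(\varrho^2-1)$. For $i\ge0$ we have $|\eta_i-\eta_*|\le u|\xi_i-\xi_*|$. Rearranging and cancelling $\varrho^6-1=1-u^2\varrho^6$, we get
\[
\sum_{i=0}^m\varrho^{2i}|\xi_i-\xi_*|^2\le\frac{|\xi_*|^2}{\varrho^2-1}.
\]
Let $\bar\xi$ be the average of $\xi_0,\dots,\xi_m$ with weights proportional to $\varrho^{2i}$. By convexity,
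\[
|\bar\xi-\xi_*|^2\le\frac{|\xi_*|^2}{\varrho^{2m+2}-1}.
\]
The fields $e'=(\bar\xi+K(\bar\xi))/2$ and $j'=(\bar\xi-K(\bar\xi))/2$ satisfy $|e'-e|^2+|j'-j|^2\le|\bar\xi-\xi_*|^2$. So \eqref{acc} holds as soon as $m+1\ge3\sqrt\kappa\log_2(1+\varepsilon^{-2})$. This proves the next theorem.

\begin{theorem}\label{nonlin}
Assume \eqref{gap} and \eqref{law}, with $\delta$, $\kappa$ and the moduli known, and let $0<\varepsilon\le1/2$. The iteration \eqref{iter} attains relative accuracy $\varepsilon$ in $O(\tau\sqrt\kappa\log(1/\varepsilon))$ rounds of at most $2n$ applications of $\Gamma$. It uses $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations of $K$ and stores $O(n)$ fields. The implied constants are absolute.
\end{theorem}

\begin{corollary}\label{gen}
Let $A$ be any Hermitian operator with $0\le A\le I$ whose functions are cheap to apply. Let $z\in\mathbb C\setminus[0,1]$, let $\psi<\pi$ be the angle that $[0,1]$ subtends at $z$, and put $\chi_z=\max|z-a|/\min|z-a|$ over $a\in[0,1]$. Suppose that $\spec(P^\dagger FP)\subset\{0\}\cup[\delta,1]$ for every spectral projection $F$ of $|zI-A|$ onto a half line $(x,\infty)$. Then for $\varepsilon\le1/2$ the field $R(z)P^\dagger s$ can be computed to relative accuracy $\varepsilon$, with $L_0$ within a factor $\sqrt2$ of $|zI-A|$, using
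\[
O\big(\delta^{-1}\sec(\psi/2)\log(2\chi_z)\log(1/\varepsilon)\big)
\]
applications of $\Gamma$.
\end{corollary}

\begin{proof}
Let $M=\max|z-a|$ and $n=2+\lfloor\log_2\chi_z\rfloor$. Let $Q_k$ be the spectral projection of $|zI-A|$ onto $(2^{-k}M,2^{1-k}M]$, and let $c_k=2^{1/2-k}M$. Take $N(E)=e^{-i\phi}[(zI-A)E-s]$, where $\phi$ is the mean of the extreme arguments of $z-a$. The linear part of $\widetilde N$ is normal, and its spectral values $\lambda$ satisfy $2^{-1/2}\le|\lambda|\le2^{1/2}$ and $|\arg\lambda|\le\psi/2$. Hence $1+|\lambda|^2\le3\sec(\psi/2)\re\lambda$, and \eqref{law} holds with $\sqrt\kappa=3\sec(\psi/2)$. Now apply Theorem~\ref{nonlin}, noting that $\tau\le1/\delta$.
\end{proof}

For real $z$, the factor $\sqrt{\chi_z}$ in the usual conjugate gradient bound has become $\delta^{-1}\log(2\chi_z)$.

\section{Showing that the number of rounds cannot be reduced}

Consider a deterministic algorithm that knows the phases, the moduli and the law $N$, and that learns about $\cE$ only through $m$ rounds. In each round it may submit any finite number of fields, chosen in any way from the earlier answers. It may then output any fields at all. We use the resisting oracle method \cite{Nem,CDHS}.

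Our models consist of finitely many \emph{components}, each a copy of $\ell^2(\mathbb Z)$. The law is $N(E)=LE-s$, and $L$, $L_0$ and the $Q_k$ are scalar on each component. The source $s$ vanishes at all sites $i>0$. The model projection $\widehat\Gamma$ couples only sites at distance at most one.

To each component add a summand $\ell^2(\mathbb N)$ on which $\widehat\Gamma$ and $s$ vanish, and call the resulting space $\cH$. For any unitary $\Theta$ that preserves the enlarged components and fixes $s$, the projection $\Gamma=\Theta^\dagger\widehat\Gamma\Theta$ defines a problem with the same known data and the same $\delta$. We claim that $\Theta$ can be chosen so that it maps the output of the algorithm to fields vanishing at all sites $i>m$.

We build $\Theta$ as an isometry on a growing finite dimensional space $\cV$, which is a direct sum of subspaces of the components. After $l$ rounds, every field in $\Theta\cV$ will vanish at the sites $i>l$. Initially $\cV$ is spanned by the components of $s$, and $\Theta$ is the identity on it. In a round, first enlarge $\cV$ to contain the components of the submitted fields. Map the new orthogonal directions to unit vectors in the added summands that are orthogonal to each other and to the previous image. Next apply $\widehat\Gamma$ to the images of the submitted fields. The results vanish at the sites $i>l+1$. Enlarge $\Theta\cV$ to contain their components, choose orthonormal preimages for the new directions in the same components of $\cH\ominus\cV$, and answer with the preimages of the results. At the end, enlarge $\cV$ to contain the output in the same way as for a submitted field. In each component the complements of $\cV$ and $\Theta\cV$ are separable and infinite dimensional, so $\Theta$ extends to a unitary. All the answers agree with $\Theta^\dagger\widehat\Gamma\Theta$, which proves the claim.

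The error in $e$ is therefore at least the norm of the model field $e$ on the sites $i>m$. To compute this norm, let $U$ be the shift and put $D_\pm=(I\pm U)/2$, so that $D_+^\dagger D_++D_-^\dagger D_-=I$. For $\alpha>0$ and $\nu>1$, the Fourier transform shows that $\mathcal G=\alpha^{-1}[I+(\nu-1)D_-^\dagger D_-]^{-1}$ has entries
\begin{equation}\label{green}
\mathcal G_{il}=\frac{1-\rho}{\alpha(1+\rho)}\rho^{|i-l|},\qquad\rho=\frac{\sqrt\nu-1}{\sqrt\nu+1}\ge e^{-2/\sqrt{\nu-1}}.
\end{equation}
The last inequality holds because $\sinh(\frac12\log(1/\rho))=(\nu-1)^{-1/2}$. Let $f$ be the unit vector with $f_i=\sqrt{1-\rho^2}\,\rho^{-i}$ for $i\le0$ and $f_i=0$ for $i>0$. Summing geometric series gives
\begin{equation}\label{tail}
\Big(\sum_{i>m}|(\mathcal Gf)_i|^2\Big)^{1/2}=\frac{\rho^{m+1}}{\alpha(1+\rho)^2}\ge\frac{\rho^{m+1}}{4\alpha}.
\end{equation}

In both models below, $\widetilde L=L_0^{-1}L$ takes only the values $\kappa^{\pm1/2}$, so \eqref{law} holds, and $\widetilde s=L_0^{-1/2}s$ is a unit vector. We have $j=\widetilde Le-\widetilde s$ and $(j,e)=0$. Pairing with $e$ gives $|e|\le\sqrt\kappa$. Pairing with $\widetilde L^{-1}j$ and using the Cauchy--Schwarz inequality gives $(\widetilde L^{-1}j,j)\le(\widetilde L^{-1}\widetilde s,\widetilde s)$, and so $|j|\le\sqrt\kappa$. Hence
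\begin{equation}\label{size}
|e|^2+|j|^2\le2\kappa .
\end{equation}

\paragraph{Two phases.}
Let $z>1$ and $L_0=zI-Q$. Let $\widehat\Gamma$ project onto the range of the isometry
\[
\widehat Px=\big(\sqrt{z^+}D_+x,\ \sqrt{z^-}D_-x;\ \sqrt{1-z^+}D_+x,\ \sqrt{1-z^-}D_-x\big),
\]
where $Q$ keeps the first two components. Then $\widehat P^\dagger Q\widehat P$ has spectrum $[z^-,z^+]$. Let $\widetilde L=\kappa^{-1/2}$ on the $D_+$ components and $\widetilde L=\kappa^{1/2}$ on the $D_-$ components. Then $\widehat P^\dagger L\widehat P=\mathcal G^{-1}$, with $\alpha=\kappa^{-1/2}(z-z^+)$ and $\nu=\kappa\us$.

The two $D_+$ components of $L_0^{1/2}\widehat Px$ form $\sqrt{z-z^+}\,(D_+x)\otimes w$ for a unit vector $w\in\mathbb C^2$. Take $\widetilde s=f\otimes w$. The corresponding part of $e$ is the tensor product with $w$ of
\[
(z-z^+)D_+\mathcal GD_+^\dagger f=\frac{z-z^+}{\nu-1}\Big(\nu\,\mathcal Gf-\frac f\alpha\Big).
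\]
By \eqref{tail}, the error in $e$ is at least $\frac14\sqrt\kappa\,\rho^{m+1}$. For $\kappa=1$ this is $\frac14v^{m+1}$, so the rate in Theorem~\ref{two} is exactly optimal for $z>1$.

Given $\delta\le1/4$ and $\chi\ge16$, take $z=\chi/(\chi-1)$, $z^-=0$ and $z^+=1-\delta$. Then \eqref{gap} holds with $Q_1=I-Q$, the contrast is $\chi$, and $1/\us\le\delta+1/\chi\le2/\tau^2$. As $\tau\ge2$, we get $\nu-1\ge\kappa\tau^2/4$.

\paragraph{Three or more phases.}
Let $\delta\le1/4$ and $\chi\ge16$. Increasing $\delta$ to $1/\tau$ only strengthens \eqref{gap}, so we may assume that $\delta=1/\tau\le1/4$. Take three nonzero phases, with moduli $1/\delta$, $1$ and $\delta$. The contrast is $\tau^2\le\chi$. With $\theta=\sqrt\delta$, define $\widehat P(x_1,x_2)$ to have the components
\[
\begin{array}{ll}
\text{phase 1:}&\frac12D_-x_1-\theta x_2,\\[3pt]
\text{phase 2:}&\theta x_1,\quad\frac12x_2,\\[3pt]
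\text{phase 3:}&\frac12D_-x_1+\theta x_2,\quad\frac1{\sqrt2}D_+x_1,\quad\sqrt{\frac12-\delta}\;x_1,\quad\sqrt{\frac34-2\delta}\;x_2 .
\end{array}
\]
Adding the squared norms shows that $\widehat P$ is an isometry. The projection $\widehat\Gamma=\widehat P\widehat P^\dagger$ couples only neighbouring sites. On phase 1 we have $F_1\widehat\Gamma F_1=\frac14D_-D_-^\dagger+\delta\ge\delta$, and this operator has the same nonzero spectrum as $\widehat P^\dagger F_1\widehat P$. Also $|F_2\widehat Px|^2\ge\delta|x|^2$. So \eqref{gap} holds.

Let $L$ equal $\sqrt\kappa/\delta$ on phase 1, $\kappa^{-1/2}$ and $\kappa^{1/2}$ on the two components of phase 2, and $\ell=\delta/\sqrt\kappa$ on phase 3. Then
\[
(L\widehat Px,\widehat Px)=\alpha|x_1|^2+\beta|x_2|^2+g\,|\tfrac12D_-x_1-\theta x_2|^2,
\]
where
\[
\alpha=(2-\delta)\ell\le\frac{2\delta}{\sqrt\kappa},\qquad\beta=\frac{\sqrt\kappa+3\ell}4\ge\frac{\sqrt\kappa}4,\qquad g=\frac{\sqrt\kappa}\delta-\ell\ge\frac{\sqrt\kappa}{2\delta}.
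\]
Let the source be $f$ in the first component of phase 2, and zero elsewhere. Eliminating $x_2$ leaves $\mathcal G^{-1}x_1=\theta f$, with
\[
\nu-1=\frac1{4\alpha}\Big(\frac1g+\frac\delta\beta\Big)^{-1}\ge\frac\kappa{48\delta^2}=\frac{\kappa\tau^2}{48}.
\]
In that component $e$ equals $\delta\,\mathcal Gf$. By \eqref{tail}, the error in $e$ is at least $\frac18\sqrt\kappa\,\rho^{m+1}$.

In both models \eqref{green} gives $\rho\ge\exp(-14/(\tau\sqrt\kappa))$. Combining this with \eqref{size}, we obtain the last result.

\begin{theorem}\label{lower}
Let $n\ge2$, $0<\delta\le1/4$, $\chi\ge16$ and $\kappa\ge1$, and define $\tau$ by \eqref{tau}. There are an infinite dimensional space $\cH$, phases with contrast at most $\chi$, and an affine law satisfying \eqref{law}, with the following property. For every deterministic algorithm that uses $m$ rounds, there is a subspace $\cE$ satisfying \eqref{gap} on which the relative error, in the sense of \eqref{acc}, is at least
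\[
\frac1{12}\exp\Big(-\frac{14(m+1)}{\tau\sqrt\kappa}\Big).
\]
When $\kappa=1$ the law is $N(E)=L_0E-s$, and the same bound holds for the error in computing $X\eta$ for a unit vector $\eta$.
\end{theorem}

\section{Conclusion}

Under the gap condition \eqref{gap}, a composite with any number of phases and any positive moduli is equivalent to a composite in a larger space that has one rigid phase, one void phase and one phase of unit modulus. Expanding the resolvent of this new problem gives a series whose rate is free of the contrast, which no Krylov method for the original operator can guarantee. For $\delta\le1/4$, $\chi\ge16$ and $\varepsilon$ below an absolute constant, Theorems~\ref{nonlin} and \ref{lower} show that the worst-case number of rounds for deterministic algorithms is of exact order $\tau\sqrt\kappa\log(1/\varepsilon)$. For fixed $n$ this is also the order of the number of single applications of $\Gamma$.

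Some questions remain. We do not know whether the factor $n$ in the work per round can be reduced, and the constant $16$ in Theorem~\ref{main} has not been optimized. The examples behind Theorem~\ref{lower} are abstract collections of subspaces. They do not restrict methods, such as multigrid, that use more of the differential operator than $\Gamma$. We have not studied rounding errors or made numerical tests, and these are needed to find the contrast at which the new series overtakes conjugate gradients in practice.

\end{document}
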